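# Sharp Outlier Thresholds for Robust Variational Inference in Overparameterized Networks with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with the $\beta$- or $\gamma$-divergence is regarded as robust for deep networks because its influence function is bounded. We show that this guarantee cannot be improved to a sample-size-independent error bound under a fixed fraction of outliers, and we determine how many outliers are tolerated. We consider near-global optima for a fixed architecture with a standard Gaussian prior. The $N$ clean inputs have a density bounded above and below on $[0,1]^d$, and the network represents the true function with a few units to spare. For ReLU networks with $L\ge3$ layers, the number of outliers needed to control the prediction at a test point is of order $N^{2/(dL+2)}$. The attack works against a broad class of divergences. For regression with a bounded loss, we find the worst-case test error up to constants above this threshold, and it grows like $N^{L/2}$ under a fixed contamination rate. When $d(L-2)>2$, one additional outlier can move almost all the mass of a Gaussian variational posterior, which cannot happen for the exact pseudo-posterior.

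## 1 Introduction

Robust statistics asks two questions about an estimator: how it reacts to infinitesimal contamination, and how much contamination it can absorb (Huber and Ronchetti [2011]). The *influence function* (IF) answers the first, and the *maximum bias* answers the second.

Futami et al. [2017] studied the first question for Bayesian neural networks. Building on the pseudo-posterior of Ghosh and Basu [2016], they fitted the data in variational inference (VI) with the $\beta$-divergence (Basu et al. [1998]) or the $\gamma$-divergence (Fujisawa and Eguchi [2008]). They concluded that the IF is then bounded for linear, tanh and ReLU networks alike.

In this paper, we answer the second question for their method, in networks with a Gaussian prior and a few spare units. The three activation functions turn out to behave very differently. In regression with $L\ge 3$ layers and $d\ge2$ inputs on a cube, the test error of a linear network withstands any $o(N)$ outliers. For tanh the limit is of order $\sqrt N$, and for ReLU it is of order $N^{(d+2)/(dL+d+2)}$. Controlling a single prediction of a ReLU network takes only order $N^{2/(dL+2)}$ outliers. The upper and lower bounds for tanh and ReLU match without logarithmic factors.

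Later work has extended the positive guarantees. Matsubara et al. [2022] and Marusic et al. [2025] analyzed the robustness of exact generalized posteriors. Khribch and Alquier [2026] proved oracle inequalities for robust variational posteriors in the Hellinger distance. That distance is bounded, so it barely registers a large error on a small set of inputs. Ghosh and Jana [2026] reported bounded IFs and a 50% asymptotic breakdown point for network point estimates based on the $\beta$-divergence. Their analysis is at the population level, whereas we measure the error caused by adding $k$ points to a sample. Werner [2022] studied divergence of the weights under backpropagation.

Another related line of work is data poisoning. The idea that excess capacity makes attacks possible is due to Manoj and Blum [2021], and Seddik and Seddik [2026] derived attack costs for a quadratic neuron. We also use two known facts about networks: the weight norm controls the slope through its $L$-th power (Neyshabur et al. [2015]), and a localized bump needs two hidden layers (Chui et al. [1994], Ongie et al. [2020]). To our knowledge, the thresholds and maximum bias curves below are new, for both variational and exact pseudo-posteriors.

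Finally, we show that the Gaussian approximation can make the failure abrupt. We also show that a modified prior removes the failure when a bound on the true weights is known.

## 2 Preliminaries

In this section, we describe the model and the inference method.

### 2.1 Networks and Data

Let $f_\theta:\mathbb R^d\to\mathbb R$ be a fully connected network with $L\ge2$ affine layers, and hence $L-1$ hidden layers. The activation is ReLU, tanh or linear. The vector $\theta\in\mathbb R^P$ collects all weights and biases. The prior is $p=\mathcal N(0,I)$, as in Futami et al. [2017]. The architecture is fixed as $N\to\infty$.

The clean data $(x_i,y_i)_{i=1}^N$ are i.i.d. The inputs have a density on $\Omega=[0,1]^d$ that lies between two positive constants, and $\sup_x\mathbb E[\,|y|\mid x]<\infty$. We fix a test point $x_0$ in the interior of $\Omega$.

The true function is $f^*=f_{\theta^*}$. We call a hidden unit *spare* if its incoming weights, outgoing weights and bias all vanish in $\theta^*$.

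**Assumption 1** *In a ReLU or tanh network, every hidden layer has a spare unit. In a ReLU network, the first hidden layer has at least $d+1$ spare units if $L\ge3$, and at least three if $L=2$.*

We use this assumption only to construct harmful outliers.

### 2.2 Divergences and Variational Solutions

We add $k\le N$ outliers $(x_j',y_j')$ to the sample. Unless stated otherwise, they are arbitrary: they may lie outside $\Omega$ and may depend on the clean data. A data-fitting divergence gives a loss $\ell$ and the objective

$$\mathcal L(q)=D_{\rm KL}(q\|p)+\mathbb E_q\Big[\sum_{i=1}^N\ell(y_i,f_\theta(x_i))+\sum_{j=1}^k\ell(y'_j,f_\theta(x'_j))\Big].\tag{1}$$

Let $\mathcal Q$ be any family of distributions that contains every $\mathcal N(m,\tau^2I)$. We call $q\in\mathcal Q$ a *solution* if $\mathcal L(q)\le\inf_{\mathcal Q}\mathcal L+1$. This covers mean-field Gaussian VI, full-covariance Gaussian VI and the exact pseudo-posterior.

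**Assumption 2** *In regression, $\ell(y,u)=\rho(y-u)$, where $\rho$ is even, strictly increasing on $[0,\infty)$, and $\rho(0)=0$. In classification, $y=\pm1$ and $\ell(y,u)=\rho(yu)$, where $\rho$ decreases strictly to $0$. In both cases $\rho$ does not depend on $N$, and there are $M,\eta,c_0>0$ such that*

$$|\rho(r)-\rho(r')|\le M(1+|r|+|r'|)\,|r-r'|,\tag{2}$$

$$\mathbb E\big[e^{-\eta\{\ell(y,u)-\ell(y,f^*(x))\}}\mid x\big]\le1-c_0\min\{(u-f^*(x))^2,1\}\tag{3}$$

*for all $r,r',u\in\mathbb R$ and $x\in\Omega$.*

Eq.(3) says that the loss identifies $f^*$. It is a quantitative form of the central condition (Grünwald and Mehta [2020]). Appendix A verifies Assumption 2 in the following cases:

- $\beta$-VI and $\gamma$-VI, for Gaussian regression with fixed variance and for logistic classification. Here $\rho$ is bounded.
- Ordinary VI with a well-specified Gaussian, Laplace, Student-t (more than one degree of freedom) or logistic likelihood.

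Constants $c,C>0$ may change from line to line. They may depend on the architecture, the loss, the data distribution and other quantities declared fixed. They never depend on $N$, $k$, $\mathcal Q$ or the solution. We take $N$ large and let $k$ depend on $N$. "With high probability" means with probability tending to one over the clean sample.

## 3 Outlier Threshold for the Predictive Distribution

In this section, we find how many outliers control the prediction of a ReLU network at $x_0$. Define

$$D=\begin{cases}1,&L=2,\\ d,&L\ge3,\end{cases}\qquad k_*=N^{2/(DL+2)}.$$

The following theorem is proved in Appendix C.

**Theorem 1** *Consider a ReLU network under Assumptions 1 and 2, and fix $\varepsilon>0$.*

*(a) Suppose that $\rho$ is bounded, or that the outliers lie in $\Omega\times[-b,b]$ for a fixed $b$. With high probability, for all such sets of $k$ outliers and all solutions $q$,*

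$$q\big(|f_\theta(x_0)-f^*(x_0)|>\varepsilon\big)\le C\,\frac{k+\log N}{k_*}.$$

*(b) Fix any response $y_0$, let the outliers be $k$ copies of $(x_0,y_0)$, and suppose that $k/k_*\to\infty$. Let $q$ be any solution. In regression, $q(|f_\theta(x_0)-y_0|>\varepsilon)\to0$ in probability. In classification with the logistic link, the predictive probability of the label $y_0$ at $x_0$ tends to one in probability.*

The outliers in (b) are a point mass, which is the contamination that defines the IF. Here its proportion can tend to zero. For example, two hidden layers and four inputs, as in the powerplant experiment of Futami et al. [2017], give $k_*=N^{1/7}$.

Part (b) holds for every loss satisfying Assumption 2, so no other divergence in this class raises the order of the threshold. Moreover, part (a) covers ordinary VI when the outliers are wrong labels at inputs in $\Omega$. Against such outliers, ordinary VI and robust VI have thresholds of the same order.

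The intuition is as follows. Spare units can form a spike of unit height and width $w$ at $x_0$. Its slope is shared among $L$ layers, so the prior charges about $w^{-2/L}$. The clean points under the spike charge about $Nw^D$. The minimum of the sum is of order $k_*$, while fitting the outliers gains order $k$. Lemma 3 shows that no other network is cheaper by more than a constant factor.

## 4 Maximum Bias Analysis

In this section, we quantify the damage beyond the threshold. We consider regression with bounded $\rho$, which includes $\beta$-VI and $\gamma$-VI.

### 4.1 Maximum Bias

Let $f_q(x)$ be the lower median of $f_\theta(x)$ under $q$. Using the median ensures that our lower bounds do not come from a small amount of posterior mass. Define

$$B_0(k)=\sup|f_q(x_0)-f^*(x_0)|,\qquad B_2(k)=\sup\|f_q-f^*\|_2 .$$

The suprema run over all sets of $k$ outliers and all solutions. The norm is taken under the clean input distribution, so $B_2$ is the worst-case test RMSE relative to $f^*$.

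### 4.2 Maximum Bias for Specific Activation Functions

Write $a\asymp b$ for $cb\le a\le Cb$, and put

$$H(k)=k^{L/2}(k/N)^{1/D}=(k/k_*)^{L/2+1/D}.$$

The following theorem is proved in Appendix D.

**Theorem 2** *Consider regression with bounded $\rho$ under Assumptions 1 and 2. Each statement holds with high probability.*

*(a) For ReLU and $Ck_*\le k\le N$, we have $B_0(k)\asymp H(k)$.*

*(b) For ReLU, $L\ge3$ and $Ck_*\le k\le N$, we have $B_2(k)\asymp H(k)\sqrt{k/N}$.*

*(c) For tanh, $L\ge3$, $d\ge2$ and $C\sqrt N\le k\le N$, we have $B_2(k)\asymp k/\sqrt N$.*

*(d) For the linear activation and $k\le cN$, we have $B_2(k)\le C\sqrt{(k+\log N)/N}$.*

*Each lower bound holds for all solutions under one set of outliers. The upper bounds extend to smaller $k$, with $k$ replaced by $\max\{k,k_*\}$ in (a) and (b), and by $k+\log N$ in (c).*

*If $\mathcal Q$ consists of Gaussians, $L\ge3$ and $d\ge3$, then (a) and (b) also hold for the predictive mean.*

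Table 1 summarizes the consequences for the test error.

Table 1: $\beta$- and $\gamma$-regression with $L\ge3$ and $d\ge2$, in the ranges of $k$ given in Theorem 2.

| Activation | IF in Futami et al. [2017] | Worst-case test RMSE | RMSE vanishes for |
|---|---|---|---|
| Linear | bounded | $O\big(\sqrt{(k+\log N)/N}\big)$ | $k=o(N)$ |
| tanh | bounded | $\asymp k/\sqrt N$ | $k=o(\sqrt N)$ |
| ReLU | bounded | $\asymp k^{L/2}(k/N)^{1/2+1/d}$ | $k=o\big(N^{(d+2)/(dL+d+2)}\big)$ |

Under a fixed contamination rate, the worst-case error grows like $N^{L/2}$ for ReLU and like $\sqrt N$ for tanh. More data therefore makes the worst case worse. Futami et al. [2017] observed numerically that ReLU suppresses the influence of distant inputs better than tanh does. In terms of maximum bias, this ranking is reversed.

## 5 Roles of the Variational Family and the Prior

In this section, we examine the two ingredients of the method other than the divergence.

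### 5.1 Effect of One More Outlier

The IF is often used to approximate the effect of a single training point. The next theorem, proved in Appendix E, shows that this effect can be of constant size even when the data are almost entirely clean.

**Theorem 3** *Consider ReLU regression with bounded $\rho$ under Assumptions 1 and 2. Suppose that $d(L-2)>2$ and that $\mathcal Q$ consists of Gaussians. Fix $y_0\ne f^*(x_0)$, and let $q_k$ be any solution with $k$ copies of $(x_0,y_0)$ added. With high probability, there is $k_0\asymp k_*$ such that*

$$q_k\Big(|f_\theta(x_0)-f^*(x_0)|\le N^{-1/(d+2)}(\log N)^L\Big)\ge1-\frac C{\log N}\quad\text{for all }k<k_0,$$

$$q_{k_0}\Big(|f_\theta(x_0)-f^*(x_0)|\ge c\Big)\ge1-\frac C{\log N}.$$

Thus the total variation distance between $q_{k_0-1}$ and $q_{k_0}$ tends to one. For the exact pseudo-posterior, one more point multiplies the density by at least $e^{-\sup\rho}$, so this distance is at most $1-e^{-\sup\rho}$. The complete jump is therefore caused by the approximation. It is related to the mode collapse of mean-field VI studied by Sheng et al. [2025].

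### 5.2 How to Restore Robustness

The spike needs large weights, and the Gaussian prior charges too little for them compared with $N$ data points. A stronger charge removes the problem, as shown in Appendix F.

**Proposition 4** *Consider regression with bounded $\rho$ under Assumption 2. Fix $R_0\ge\|\theta^*\|$, and replace the prior by*

$$p_N(\theta)\propto\exp\{-\|\theta\|^2/2-N(\|\theta\|^2-R_0^2)_+\}.$$

*For all three activations, with high probability and for all $k\le N$,*

$$B_2(k)\le C\Big(\frac{k+\log N}N\Big)^{1/2},\qquad B_0(k)\le C\Big(\frac{k+\log N}N\Big)^{1/(d+2)}.$$

## 6 Conclusions

We determined how many outliers robust VI tolerates in networks with a Gaussian prior and spare units. For ReLU networks the number is a power of $N$ whose exponent decreases with depth. Changing the divergence within Assumption 2 does not increase it, whereas changing the prior can.

Our results concern worst-case outliers and near-global optima. They do not say whether a local optimizer finds the spike, and we have not tracked how the constants depend on the architecture. These two questions, along with growing architectures and learned noise variances, remain open.

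## References

P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48(3), 2020.

A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85(3), 1998.

C. K. Chui, X. Li, and H. N. Mhaskar. Neural networks for localized approximation. *Mathematics of Computation*, 63, 1994.

H. Fujisawa and S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis*, 99(9), 2008.

F. Futami, I. Sato, and M. Sugiyama. Variational inference based on robust divergences. arXiv:1710.06595, 2017.

A. Ghosh and A. Basu. Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, 68(2), 2016.

A. Ghosh and S. Jana. Provably robust learning of regression neural networks using $\beta$-divergences. arXiv:2602.08933, 2026.

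P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020.

P. J. Huber and E. M. Ronchetti. *Robust Statistics*. Wiley, 2011.

E. M. Khribch and P. Alquier. Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325, 2026.

N. S. Manoj and A. Blum. Excess capacity and backdoor poisoning. In *NeurIPS*, 2021.

J. Marusic, M. Avella Medina, and C. Rush. A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358, 2025.

T. Matsubara, J. Knoblauch, F.-X. Briol, and C. J. Oates. Robust generalised Bayesian inference for intractable likelihoods. *Journal of the Royal Statistical Society B*, 84(3), 2022.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

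G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *ICLR*, 2020.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

I. Seddik and M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

S. Sheng, B. Wu, and A. González-Sanz. Mode collapse of mean-field variational inference. arXiv:2510.17063, 2025.

T. Werner. Global quantitative robustness of regression feed-forward neural networks. arXiv:2211.10124, 2022.

## A Verification of Assumption 2

Put $t=u-f^*(x)$ and $\Delta=\ell(y,u)-\ell(y,f^*(x))$. If $\rho$ is bounded and Lipschitz, then $|\Delta|\le C\min\{|t|,1\}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, Eq.(3) then follows, for small $\eta$, from

$$\mathbb E[\Delta\mid x]\ge c\min\{t^2,1\}.\tag{4}$$

**Robust regression.** Take a Gaussian likelihood with fixed variance. Up to additive constants, the $\beta$- and $\gamma$-cross-entropies of Futami et al. [2017] both give $\rho(r)=a_1(1-e^{-a_2r^2})$ with $a_1,a_2>0$. Under centered Gaussian noise, $\mathbb E[\Delta\mid x]=a_3(1-e^{-a_4t^2})$ with $a_3,a_4>0$. This gives Eq.(4).

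**Robust classification.** Let $\pi$ and $\pi^*$ be the sigmoids of $u$ and $f^*(x)$, where $\pi^*$ is the true probability of $y=1$. The conditional risk has derivative $\omega(\pi)(\pi-\pi^*)$ in $\pi$, where

$$\omega_\beta(\pi)=(1+\beta)\{\pi^{\beta-1}+(1-\pi)^{\beta-1}\},\qquad \omega_\gamma(\pi)=\frac{(1+\gamma)\{\pi(1-\pi)\}^{\gamma-1}}{\{\pi^{1+\gamma}+(1-\pi)^{1+\gamma}\}^{(1+2\gamma)/(1+\gamma)}}.$$

Both weights are positive, continuous and integrable on $(0,1)$, and $\pi(1-\pi)\omega(\pi)$ is bounded. Setting $\pi^*=1$ shows that $\rho$ is bounded, Lipschitz and strictly decreasing. We normalize its infimum to zero. Since $f^*$ is bounded on $\Omega$, the excess risk is at least $ct^2$ for $|t|\le1$. It increases as $t$ moves away from zero, so Eq.(4) holds.

**Ordinary VI.** After subtracting a constant, the listed log-likelihood losses have the required shape and satisfy Eq.(2). With $\eta=1/2$, the left side of Eq.(3) is the Hellinger affinity, which is at most $1-\mathrm{TV}^2/2$. For symmetric unimodal noise $\xi$, we have $\mathrm{TV}=\Pr(|\xi|\le|t|/2)$. In classification, $\mathrm{TV}=|\pi-\pi^*|$. Both are at least $c\min\{|t|,1\}$.

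## B Basic Lemmas

Write $g_\theta=f_\theta-f^*$, and define

$$\mu(\theta)=\mathbb E_x\min\{g_\theta(x)^2,1\},\qquad A(\theta)=1+\|\theta\|^2+N\mu(\theta),\qquad \Lambda(\theta)=(1+\|\theta\|^2)^{L/2},$$

$$S(\theta)=\sum_{i=1}^N\{\ell(y_i,f_\theta(x_i))-\ell(y_i,f^*(x_i))\},\qquad U(\theta)=\tfrac12\|\theta\|^2+S(\theta),$$

$$Z(\theta)=\sum_{j=1}^k\ell(y'_j,f_\theta(x'_j)).$$

Up to a term free of $q$, the objective is $\mathbb E_q[U+Z]-\mathrm{Ent}(q)$, where $\mathrm{Ent}$ is the differential entropy. A solution has finite KL divergence from a Gaussian, so its second moment and entropy are finite.

All three activations are 1-Lipschitz and vanish at zero. Let $\|\cdot\|_\infty$ be the supremum over $\Omega$. Induction over the layers gives

$$\|g_\theta\|_\infty+\mathrm{Lip}(g_\theta)\le C_0\Lambda(\theta),\qquad \|f_\theta-f_{\theta'}\|_\infty\le C(1+\|\theta\|+\|\theta'\|)^L\|\theta-\theta'\|.\tag{5}$$

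The first two lemmas follow a standard route to variational oracle inequalities, namely comparison with a narrow Gaussian (see Alquier and Ridgway [2020]). We retain the term $\|\theta\|^2$, because it controls the slope of the network.

**Lemma 1** *With high probability, $\max_i|y_i|\le N^2$ and $U(\theta)\ge cA(\theta)-C\log N$ for all $\theta$.*

*Proof.* The first claim follows from Markov's inequality and a union bound. When it holds, Eq.(2) gives $\sum_i\ell(y_i,f^*(x_i))\le CN^5$. For $\|\theta\|\ge N^3$, this implies $U\ge\|\theta\|^2/4\ge A/12$.

On the ball $\|\theta\|\le N^3$, Eqs.(2) and (5) show that $S$ and $N\mu$ are $N^{C_1}$-Lipschitz for some $C_1$. Take a deterministic $N^{-C_1}$-net of this ball with at most $N^{C_2}$ points. For each fixed $\theta$, Eq.(3) gives $\mathbb Ee^{-\eta S}\le e^{-c_0N\mu}$. Hence

$$\Pr\big(\eta S<c_0N\mu-(C_2+1)\log N\big)\le N^{-C_2-1}.$$

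A union bound over the net and the Lipschitz property complete the proof. ∎

From now on we work on the event of Lemma 1.

**Lemma 2** *Let $q$ be a solution.*

*(a) If the outliers lie in $\Omega\times[-N^L,N^L]$ and $\|\theta_0\|\le N$, then*

$$\mathbb E_q[U+Z]\le U(\theta_0)+Z(\theta_0)+C\log N,\tag{6}$$

$$c\,\mathbb E_qA+\mathbb E_qZ\le U(\theta_0)+Z(\theta_0)+C\log N.\tag{7}$$

*(b) If $\rho$ is bounded, or the outliers lie in $\Omega\times[-b,b]$ for a fixed $b$, then $\mathbb E_qA\le C(k+\log N)$.*

*Proof.* (a) By Eqs.(2) and (5), for $\tau\le1$ and $\zeta\in\mathbb R^P$,

$$|(U+Z)(\theta_0+\tau\zeta)-(U+Z)(\theta_0)|\le\tau N^C(1+\|\zeta\|)^C.$$

Compare $q$ with $\mathcal N(\theta_0,\tau^2I)$, where $\tau=N^{-C'}$ and $C'$ is large. This Gaussian has entropy at least $-C\log N$, so

$$\mathbb E_q[U+Z]-\mathrm{Ent}(q)\le U(\theta_0)+Z(\theta_0)+C\log N\le N^C.$$

Gaussians maximize entropy for a given second moment, so $\mathrm{Ent}(q)\le C+C\log\mathbb E_qA$. Lemma 1 and $Z\ge0$ now give $c\,\mathbb E_qA-C\log\mathbb E_qA\le N^C$. Thus $\mathbb E_qA\le N^C$ and $\mathrm{Ent}(q)\le C\log N$. This proves Eq.(6), and Lemma 1 gives Eq.(7).

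(b) For outliers in $\Omega\times[-b,b]$, apply Eq.(7) with $\theta_0=\theta^*$. For bounded $\rho$, repeat the proof of (a) with $\theta_0=\theta^*$. Apply the continuity estimate to $U$ only, and use $0\le Z\le k\sup\rho$. ∎

The next lemma bounds the cost of changing one prediction.

**Lemma 3** *Let $x\in\Omega$ and $h=|g_\theta(x)|$. Then*

$$\min\{h^2,1\}\,h^{d}\le C\Lambda(\theta)^{d}\mu(\theta),\tag{8}$$

*with $C$ independent of $x$. If $L=2$ and $x=x_0$, both exponents $d$ can be replaced by $1$. In particular, at $x=x_0$,*

$$\min\{h^2,1\}\,h^D\le CA(\theta)^{DL/2+1}/N=C\,H(A(\theta))^D.\tag{9}$$

*Proof.* Assume $h>0$ and put $r=h/(2C_0\Lambda)$. By Eq.(5), $r\le1/2$ and $|g_\theta|\ge h/2$ on the ball of radius $r$ around $x$. This ball meets $\Omega$ in volume at least $cr^d$, which proves Eq.(8).

Now let $L=2$, $d\ge2$ and $x=x_0$. We can write $g_\theta(x)=\sum_{j=1}^ng_j(e_j\cdot x)$, where the $e_j$ are unit vectors and $n$ is twice the width. Let $r_0\le 1/2$ be the distance from $x_0$ to the boundary of $\Omega$. Draw the following independently:

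- $\xi$, uniformly from the ball of radius $rr_0$ around $x_0$;
- each $v_j$, uniformly from the centered ball of radius $r_0/(2n)$ in the hyperplane $e_j^\perp$.

For $I\subseteq\{1,\dots,n\}$, put $\xi_I=\xi+\sum_{j\in I}v_j$. All these points lie in $\Omega$. Taking a difference along $v_j$ annihilates the $j$-th summand of $g_\theta$, a classical device for ridge functions (Pinkus [2015]). The differences commute, so

$$\sum_I(-1)^{|I|}g_\theta(\xi_I)=0.$$

Since $|g_\theta(\xi)|\ge h/2$, some nonempty $I$ has $|g_\theta(\xi_I)|\ge h/2^{n+1}$. Hence one fixed nonempty $I$ has this property with probability at least $2^{-n}$.

Pick $j\in I$. The density of $\xi+v_j$ is at most the maximal density of $e_j\cdot\xi$ times the maximal density of $v_j$ on $e_j^\perp$. This product is at most $C/r$. Adding the other independent vectors preserves the bound. Therefore $\{x\in\Omega:|g_\theta(x)|\ge h/2^{n+1}\}$ has volume at least $cr$, which proves the claim for $L=2$.

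Eq.(9) follows from $\Lambda\le A^{L/2}$ and $\mu\le A/N$. ∎

The last lemma gives the matching construction.

**Lemma 4** *Consider a ReLU network under Assumption 1. For $1\le K\le N$ and $|t|\le H(K)$, there is $\theta_0$ with*

$$\|\theta_0\|^2\le CK,\qquad g_{\theta_0}(x_0)=t,\qquad \|g_{\theta_0}\|_\infty\le|t|,\qquad \Pr_x(g_{\theta_0}(x)\ne0)\le CK/N.$$

*If $t$ is fixed, then $U(\theta_0)=O_P(K)$. If $\rho$ is bounded and $K\to\infty$, then $U(\theta_0)\le CK$ with high probability, where $C$ does not depend on $t$.*

*Proof.* Put $R=\sqrt K$, $w=(K/N)^{1/D}$ and $v=x-x_0$. Then $R^Lw=H(K)$. Starting from $\theta^*$, we change only parameters attached to spare units.

If $L=2$, three spare units add the function

$$R^2\{(v_1+w)_+-2(v_1)_++(v_1-w)_+\}=R^2(w-|v_1|)_+ .$$

If $L\ge3$, we use the identity

$$\Big(\big(w-\textstyle\sum_jv_j\big)_+-2\sum_j(-v_j)_+\Big)_+=(w-\|v\|_1)_+ .$$

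If $w\ge\sum_jv_j$, the arguments of the two outer positive parts agree. Otherwise both sides vanish. The left side uses $d+1$ units in the first hidden layer and one in the second. One spare unit in each later hidden layer passes it on. Multiplying by $R$ in every layer adds $R^L(w-\|v\|_1)_+$ to $f^*$.

In both cases, multiply the new output weights by $t/H(K)$. All new parameters are $O(R)$, and the support has probability at most $Cw^D=CK/N$.

Only clean points in the support contribute to $S(\theta_0)$. For fixed $t$, each contributes at most $C(1+|y_i|)$ in absolute value, so $\mathbb E|S(\theta_0)|\le CK$. For bounded $\rho$, each contributes at most $\sup\rho$. By Chebyshev's inequality, there are at most $CK$ such points with high probability. ∎

## C Proof of Theorem 1

(a) By Eq.(9), $|g_\theta(x_0)|>\varepsilon$ implies $A(\theta)\ge ck_*$. The claim follows from Lemma 2(b) and Markov's inequality.

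(b) Fix $u\in\mathbb R$ and put $t=u-f^*(x_0)$. Let $K$ be a constant multiple of $k_*$ with $H(K)\ge|t|$. Insert the parameter of Lemma 4 into Eq.(7) and divide by $k$:

$$\mathbb E_q\,\ell(y_0,f_\theta(x_0))\le\ell(y_0,u)+O_P(k_*/k).\tag{10}$$

In regression, take $u=y_0$ and use $\rho(r)\ge\rho(\varepsilon)>0$ for $|r|>\varepsilon$.

In classification, $\ell(y_0,u)$ can be made arbitrarily small by the choice of $u$. So the left side of Eq.(10) tends to zero in probability. Since $\rho$ is positive and decreasing, $q(y_0f_\theta(x_0)\le s)\to0$ in probability for every fixed $s$. The predictive probability of $y_0$ therefore tends to one. ∎

## D Proof of Theorem 2

### D.1 Upper bounds

Let $K=C\max\{k,k_*\}$ for ReLU, and $K=C(k+\log N)$ otherwise. For large $C$, Lemma 2(b) shows that $G=\{A\le K\}$ has $q(G)\ge3/4$.

Put $g_q=f_q-f^*$. By the definition of the median, $q(|g_\theta(x)|\ge|g_q(x)|)\ge1/2$. Intersecting this event with $G$ gives

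$$g_q(x)^2\le4\,\mathbb E_q[g_\theta(x)^2\mathbf 1_G].\tag{11}$$

Also $\|g_\theta\|_2^2\le\mu(\theta)\max\{1,\|g_\theta\|_\infty^2\}$. Integrating Eq.(11) therefore gives

$$\|g_q\|_2^2\le\frac{4K}N\,\sup_{\theta\in G}\max\{1,\|g_\theta\|_\infty^2\}.\tag{12}$$

For ReLU we have $H(K)\ge1$, so Eq.(9) gives $|g_\theta(x_0)|\le CH(K)$ on $G$. If $L\ge3$, Eq.(8) gives the same bound on $\|g_\theta\|_\infty$. This proves the upper bounds in (a) and (b).

For tanh, the last hidden layer is bounded, so $\|g_\theta\|_\infty\le C\sqrt K$ on $G$. This proves the upper bound in (c).

For the linear activation, $g_\theta$ is affine, so $\mathrm{Lip}(g_\theta)\le C\|g_\theta\|_\infty$. The ball argument of Lemma 3, at a maximizer of $|g_\theta|$, gives $\mu\ge c\min\{\|g_\theta\|_\infty^2,1\}$. If $K/N$ is below a small constant, then $\|g_\theta\|_\infty\le1$ on $G$. This proves (d).

### D.2 Lower bounds for ReLU

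Fix $\delta\in(0,1/4]$. Put $K=\alpha k$ and $t=H(K)$, where the constant $\alpha\in(0,1)$ is chosen below. For $k\ge2k_*/\alpha$ we have $t\ge2$.

Add $k$ copies of $(x_0,f^*(x_0)+t)$. The parameter of Lemma 4 has $Z(\theta_0)=0$. By Eq.(7), with high probability every solution satisfies

$$\mathbb E_qA\le C_1K,\qquad \mathbb E_q\,\rho(t-g_\theta(x_0))\le C_1\alpha,\tag{13}$$

where $C_1$ does not depend on $\alpha$ or $\delta$. Choose $\alpha\le\delta\rho(1)/(2C_1)$. By Markov's inequality, the set

$$G'=\{A\le2C_1K/\delta,\ \ |g_\theta(x_0)-t|\le1\}$$

has mass at least $1-\delta$.

On $G'$ we have $g_\theta(x_0)\ge t/2$ and $\mathrm{Lip}(g_\theta)\le C_\delta K^{L/2}$. Hence all $\theta\in G'$ satisfy $g_\theta\ge t/4$ on a common ball around $x_0$, of radius

$$c_\delta\, t/K^{L/2}=c_\delta(K/N)^{1/D}.$$

So $g_q\ge t/4$ on this ball, which proves (a). If $L\ge3$, the ball has probability at least $cK/N$, which proves (b).

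### D.3 The predictive mean

Let $q$ be Gaussian, $L\ge3$ and $d\ge3$. Suppose that $\mathbb E_qA\le C_1K$ with $K\ge k_*$. Eq.(8) gives $\|g_\theta\|_\infty\le1+C\Lambda\mu^{1/d}$. Equivalence of Gaussian moments gives $\mathbb E_q\Lambda^s\le C_sK^{sL/2}$ for each $s\ge1$. By Hölder's inequality,

$$\mathbb E_q\max\{1,\|g_\theta\|_\infty^2\}\le C+C\big(\mathbb E_q\Lambda^{2d/(d-2)}\big)^{1-2/d}(\mathbb E_q\mu)^{2/d}\le C_2H(K)^2.\tag{14}$$

By the Cauchy–Schwarz inequality,

$$|\mathbb E_qg_\theta(x_0)|\le CH(K),\qquad \|\mathbb E_qg_\theta\|_2\le\mathbb E_q\big[\sqrt\mu\,\max\{1,\|g_\theta\|_\infty\}\big]\le CH(K)\sqrt{K/N}.$$

Together with Lemma 2(b), these are the upper bounds.

For the lower bounds, use the outliers of Section D.2. By Eq.(13), Eq.(14) holds with $H(K)=t$ and with $C_2$ independent of $\alpha$ and $\delta$. On the ball found there,

$$\mathbb E_qg_\theta(x)\ge(1-\delta)\,t/4-\sqrt{C_2\delta}\;t\ge t/8,$$

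provided that $\delta$ is a small enough constant.

### D.4 Lower bound for tanh

Here we spread the outliers over a small region. Put $K=\alpha k$, $R=\sqrt K$ and $w=(K/N)^{1/d}$, and assume $k\ge\sqrt N/\alpha$. Since $d\ge2$, we have $Rw\ge N^{1/4-1/(2d)}\ge1$. Let $T_s=\{x\in\Omega:\sum_jx_j\le s\}$. Both $T_w$ and $T_{3w}$ have probability of order $K/N$.

Let the first spare unit compute $\tanh(R(2w-\sum_jx_j))$. Its value is at least $1/2$ on $T_w$ and at most $-1/2$ outside $T_{3w}$. In each later hidden layer, let a spare unit apply $v\mapsto\tanh(Rv)$ to the previous one. There is at least one such layer because $L\ge3$. Add $R(1+v)/2$ to the output, where $v$ is the value of the last spare unit.

The resulting parameter has $\|\theta_0\|^2\le CK$. Since $1-\tanh(R/2)\le2e^{-R}$, it satisfies

$$|g_{\theta_0}-R|\le Re^{-R}\ \text{ on }T_w,\qquad |g_{\theta_0}|\le Re^{-R}\ \text{ on }\Omega\setminus T_{3w}.$$

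With high probability, $T_{3w}$ contains at most $CK$ clean points. Since $R\ge N^{1/4}$, the other points contribute $o(1)$ in total. Thus $U(\theta_0)\le CK$.

Draw $x_1',\dots,x_k'$ independently from the input distribution conditioned on $T_w$, and set $y_j'=f^*(x'_j)+R$. Then $Z(\theta_0)\le1$. Apply Hoeffding's inequality on a net of polynomial size, as in Lemma 1. Since $\rho$ is bounded and $k\ge\sqrt N$, some realization of the outliers satisfies

$$Z(\theta)/k\ge\mathbb E_x[\rho(R-g_\theta(x))\mid x\in T_w]-\alpha\quad\text{for all }\|\theta\|\le N.\tag{15}$$

Fix this realization. Eq.(7) gives $\mathbb E_qA+\mathbb E_qZ\le C_1K$, with $C_1$ independent of $\alpha$. So $G'=\{\|\theta\|\le N,\ Z\le8C_1K\}$ has mass at least $3/4$. For $\theta\in G'$ and a small enough constant $\alpha$, Eq.(15) gives

$$\Pr_x\big(|g_\theta(x)-R|>1\mid x\in T_w\big)\le(8C_1+1)\alpha/\rho(1)\le1/8.$$

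By Fubini's theorem and Markov's inequality, $q(G'\cap\{|g_\theta(x)-R|>1\})<1/4$ for all $x$ in a subset of $T_w$ of conditional probability at least $1/2$. For these $x$, more than half of the mass of $q$ has $g_\theta(x)\ge R-1$, so $g_q(x)\ge R-1$. Hence $\|g_q\|_2^2\ge cR^2K/N=cK^2/N$. ∎

## E Proof of Theorem 3

Put $t=y_0-f^*(x_0)$ and $h(\theta)=\min\{|g_\theta(x_0)|,1\}$. The condition $d(L-2)>2$ implies $L\ge3$, so $D=d$. By Eq.(9),

$$A\ge c\,k_*h^a,\qquad a=\frac{2d+4}{dL+2}<1.\tag{16}$$

Since $\rho$ is bounded, Lemma 4 shows that the error term in Eq.(10) is at most $Ck_*/k$ with high probability. Hence there is a deterministic $k_1\asymp k_*$ such that

$$q_{k_1}(|g_\theta(x_0)|>|t|/2)\ge1/2.\tag{17}$$

The rest of the argument is deterministic. Let $k\le k_1$ and $q=q_k$.

**Step 1: the mass lies in two sets.** Put $V=U+Z-Z(\theta^*)$. By Eq.(2) and $\rho\ge0$, we have $Z(\theta^*)-Z(\theta)\le Ckh$. Also $\min V\le V(\theta^*)=\|\theta^*\|^2/2$. Lemma 1 gives

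$$V-\min V\ge c_1A-C_1k_*h-C\log N.\tag{18}$$

In particular, a minimizer of $V$ has $A\le Ck_*$, so its norm is at most $N$. Eq.(6) at this minimizer gives

$$\mathbb E_q[V-\min V]\le C\log N.\tag{19}$$

By Eq.(16) and $a<1$, there is a constant $h_0\in(0,1)$ such that $h\le h_0$ implies $C_1k_*h\le c_1A/2$. The integrand in Eq.(19) is nonnegative. Hence Eqs.(18) and (19) give, for a large constant $C_2$,

$$\mathbb E_q[A\,\mathbf 1\{h\le h_0\}]\le C\log N,\qquad q(A>C_2k_*)\le C(\log N)/k_*.$$

By Markov's inequality, all but $C/\log N$ of the mass lies in the union of

$$\Theta_0=\{A\le\log^2N\},\qquad \Theta_1=\{h>h_0,\ A\le C_2k_*\}.$$

**Step 2: a Gaussian occupies only one of them.** On $\Theta_1$, Eq.(8) gives $\Lambda^d\ge cN/k_*=c\,k_*^{dL/2}$. So $\|\theta\|^2\ge ck_*$ on $\Theta_1$, whereas $\|\theta\|\le\log N$ on $\Theta_0$.

If $\mathbb E_q\|\theta\|^2\le\sqrt{k_*}$, Markov's inequality gives $q(\Theta_1)\le Ck_*^{-1/2}$.

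Otherwise, some coordinate has second moment at least $\sqrt{k_*}/P$. Every $X\sim\mathcal N(m,\sigma^2)$ satisfies

$$\Pr(|X|\le s)\le Cs/\sqrt{m^2+\sigma^2}.$$

For $\sigma\ge|m|$, this follows from the maximum of the density. For $\sigma<|m|$, it is trivial if $s>|m|/2$, and otherwise the density on $[-s,s]$ is at most $C/|m|$. Taking $s=\log N$ gives $q(\Theta_0)\le Ck_*^{-1/4}\log N$.

Thus each $q_k$ with $k\le k_1$ gives mass at least $1-C/\log N$ to exactly one of the two sets.

**Step 3: location of the jump.** On $\Theta_0$, Eq.(9) gives

$$|g_\theta(x_0)|\le CN^{-1/(d+2)}(\log N)^{(dL+2)/(d+2)}\le N^{-1/(d+2)}(\log N)^L.$$

By Eq.(17), $q_{k_1}$ must therefore occupy $\Theta_1$. Let $k_0$ be the least $k$ for which $q_k$ occupies $\Theta_1$. Both inequalities of the theorem then hold. Finally, Lemma 2(b) gives $ck_*\le\mathbb E_{q_{k_0}}A\le C(k_0+\log N)$, so $ck_*\le k_0\le k_1$. ∎

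## F Proof of Proposition 4

The new prior adds $J(\theta)=N(\|\theta\|^2-R_0^2)_+$ to $U$. This term is nonnegative, vanishes at $\theta^*$, and satisfies the continuity estimate in the proof of Lemma 2. That proof therefore gives $\mathbb E_q[A+J]\le C(k+\log N)$.

Hence $G=\{A+J\le K\}$ has mass at least $3/4$ for $K=C(k+\log N)$. Since $K\le CN$, on $G$ we have $\|\theta\|\le C$ and $\mu\le K/N$. By Eq.(5), $\|g_\theta\|_\infty\le C$ on $G$, and Eq.(8) improves this to $\|g_\theta\|_\infty\le C(K/N)^{1/(d+2)}$. Eqs.(11) and (12) now give the two bounds. ∎
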